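\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\CC}{\mathcal{C}}

\title{A short proof of cell-attachment for mathematical programs
with orthogonality type constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For mathematical programs with orthogonality type constraints (MPOC),
L\"ammel and Shikhman showed that crossing the level of a nondegenerate
T-stationary point attaches one cell to the lower level set, of dimension
equal to the T-index. We give an elementary proof of this theorem and of the
deformation theorem behind it. Near the T-stationary point, a single
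straight-line homotopy decreases the objective function and ends on the cell.
Elsewhere, we compose finitely many explicit local descents. The proof needs
no Morse lemma, no integration of vector fields, no stratified Morse theory,
and no results on complementarity constraints. As a supplement, we shorten the
convergence proof for the Scholtes-type regularization.
\end{abstract}

\noindent
{\bf Keywords: orthogonality type constraints, T-stationarity, Morse theory,
deformation, cell-attachment}

\medskip\noindent
{\bf MSC-classification: 90C26, 58E05}

\section{Introduction}

A mathematical program with orthogonality type constraints has the form
\[
\mbox{MPOC}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad x\in M,
\]
where
\[
M=\left\{x\in\R^n\ \left|\ \begin{array}{l}
h_i(x)=0,\ i\in I,\quad g_j(x)\ge0,\ j\in J,\\
F_{1,m}(x)F_{2,m}(x)=0,\ F_{2,m}(x)\ge0,\ m=1,\dots,k
\end{array}\right.\right\},
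\]
the index sets are finite, and all functions belong to $C^2(\R^n,\R)$.
\citet{ls} introduced T-stationarity for this class. Their central result, the
cell-attachment theorem, determines how the homotopy type of a lower level set
of $f$ on $M$ changes at a nondegenerate T-stationary point
\citep[Theorem~3]{ls}.

Their proof has four ingredients. A deformation theorem is obtained by gluing
smooth and Lipschitz flows. A Morse lemma for MPOC brings $f$ into normal
form. The normal Morse data are computed from the cell-attachment theorem for
complementarity constraints of \citet{jrs}. Lastly, tangential and normal data
are combined by the product theorem of \citet[Part~I, Theorem~3.7]{gm}. We
know of no other proof for MPOC; the overview by \citet{s24} restates the
result without one. For the analogous theorems on vanishing and switching
constraints, see \citet{dss} and \citet{s20}. In the smooth unconstrained
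case, \citet{weber} gives a dynamical alternative to the classical proof in
\citet{milnor}.

We replace these four ingredients by two elementary constructions.
\begin{itemize}
\item[(1)] Away from T-stationary points, we move along polygonal paths in
local coordinates and compose the resulting maps, see
Lemma~\ref{lem:uniform}. Nothing has to match where charts overlap. The paths
are those of \citet{ls}, without their normalizing coordinate changes.
Composing local deformations is an idea from the critical point theory of
continuous functionals, cf.\ \citet{cdm}.
\item[(2)] At a nondegenerate T-stationary point, we split the coordinate
vector as $y=y^-+y^+$ according to the signs of the leading Taylor terms of
$f$. The homotopy $(1+\tau)y^-+(1-\tau)y^+$ lowers each of these terms by at
least $\tau$ times its absolute value. This outweighs the Taylor remainder, so
no normal form is needed. At $\tau=1$ we arrive on a cell of the right
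dimension, see Lemma~\ref{lem:cell}. For an unconstrained quadratic function,
$y^--y^+$ is the usual descent direction of Morse theory, and the full step is
the saddle-free Newton step, cf.\ \citet{dauphin}. Our observation is that this
one step handles the constrained and the free coordinates together.
\end{itemize}
Alternating (1) and (2) finitely often proves cell-attachment, see
Theorem~\ref{thm:cell}. Apart from calculus, we quote only the fact that
attaching a cell respects homotopy equivalence.

Two comments on the statements in \citet{ls} are needed. First, their
deformation theorem says that the lower level sets are homeomorphic, while its
proof concludes with a strong deformation retraction. We prove the latter,
since the former is false, see Example~\ref{ex:homeo}. Second, their
cell-attachment theorem tacitly inherits from the deformation theorem the
constraint qualification between the two levels. We state it explicitly, as it
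cannot be omitted, see Example~\ref{ex:licq}.

Section~2 recalls the definitions and sets up local coordinates. Section~3
proves deformation and cell-attachment. Section~4, which is independent of
Section~3, treats the Scholtes-type regularization.

We write $\HH=[0,\infty)$ and $\TT=\{(u,v)\in\R^2\mid uv=0,\ v\ge0\}$. The
Euclidean norm of a vector $y$ is $|y|$, and $Df$ and $D^2f$ are the derivative
(a row vector) and the Hessian of $f$.

\section{Optimality conditions}

The definitions in this section are due to \citet{ls}. For a fixed
$\bar x\in M$, put
\[
\begin{array}{ll}
J_0=\{j\mid g_j(\bar x)=0\}, &
a_{00}=\{m\mid F_{1,m}(\bar x)=F_{2,m}(\bar x)=0\},\\[2pt]
a_{01}=\{m\mid F_{2,m}(\bar x)>0\},\quad &
a_{10}=\{m\mid F_{1,m}(\bar x)\ne0\}.
\end{array}
\]
The \emph{active constraints} are the constraint functions vanishing at
$\bar x$, namely
\[
h_i,\ i\in I,\qquad g_j,\ j\in J_0,\qquad
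F_{1,m},\ m\in a_{01}\cup a_{00},\qquad F_{2,m},\ m\in a_{10}\cup a_{00}.
\]

\begin{definition}[LICQ]
The linear independence constraint qualification (LICQ) holds at $\bar x$ if
the active constraints have linearly independent derivatives there.
\end{definition}

\begin{definition}[T-stationary point]
The point $\bar x$ is T-stationary if, for suitable multipliers, the Lagrange
function
\[
\begin{split}
L={}&f-\sum_{i\in I}\lambda_ih_i-\sum_{j\in J_0}\mu_jg_j
-\sum_{m\in a_{01}}\sigma_{1,m}F_{1,m}-\sum_{m\in a_{10}}\sigma_{2,m}F_{2,m}\\
&-\sum_{m\in a_{00}}\left(\varrho_{1,m}F_{1,m}+\varrho_{2,m}F_{2,m}\right)
\end{split}
\]
satisfies
\begin{gather}
DL(\bar x)=0,\label{eq:t1}\\
\mu_j\ge0\quad\mbox{for all }j\in J_0,\label{eq:t2}\\
\varrho_{1,m}=0\ \mbox{ or }\ \varrho_{2,m}\le0\quad
\mbox{for all }m\in a_{00}.\label{eq:t3}
\end{gather}
\end{definition}

Let $\mathcal T$ be the common kernel of the derivatives of the active
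constraints at $\bar x$.

\begin{definition}[Nondegeneracy and T-index]
A T-stationary point $\bar x$ is nondegenerate if
\begin{itemize}
\item[] ND1: it satisfies LICQ,
\item[] ND2: $\mu_j>0$ for all $j\in J_0$,
\item[] ND3: $\varrho_{1,m}\ne0$ and $\varrho_{2,m}<0$ for all $m\in a_{00}$,
\item[] ND4: the restriction of $D^2L(\bar x)$ to $\mathcal T$ is nonsingular.
\end{itemize}
Its T-index is then $QI+BI$, where $QI$ counts the negative eigenvalues of
this restriction and $BI=|a_{00}|$.
\end{definition}

As usual, we take the active constraints as coordinates, cf.\
\citet[Lemma~1]{ls}. We include the short argument.

\begin{lemma}[Local structure]\label{lem:chart}
Let LICQ hold at $\bar x\in M$. There are coordinates $y=(w,z)$, centered at
$\bar x$, which identify an open neighborhood of $\bar x$ in $M$ with an open
neighborhood of $0$ in the cone
\[
\CC=\left(\HH^{|J_0|}\times\TT^{|a_{00}|}\right)\times\R^p,
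\qquad p=\dim\mathcal T.
\]
In these coordinates, $f$ extends to a $C^2$-function on a Euclidean ball
around $0$ such that:
\begin{itemize}
\item[(i)] multipliers satisfying \eqref{eq:t1} exist if and only if
$D_zf(0)=0$;
\item[(ii)] in that case $D_wf(0)=(\mu,\varrho)$, and $D^2_{zz}f(0)$
represents the restriction of $D^2L(\bar x)$ to $\mathcal T$.
\end{itemize}
\end{lemma}

\begin{proof}
Complete the active constraints by $p$ affine functions vanishing at $\bar x$,
so that all $n$ derivatives at $\bar x$ are linearly independent. By the
inverse function theorem, these functions are $C^2$-coordinates of $\R^n$ near
$\bar x$. Let $z$ consist of the added functions, let $w$ consist of $g_j$,
$j\in J_0$, and $(F_{1,m},F_{2,m})$, $m\in a_{00}$, and let $\zeta$ consist of
the rest. The inactive constraints keep their signs near $\bar x$. Hence,
feasibility there means $\zeta=0$ and $(w,z)\in\CC$. The required extension is
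the restriction of $f$ to $\zeta=0$.

In these coordinates, $f-L$ is the linear function of $(\zeta,w)$ whose
coefficients are the multipliers. This gives (i), the formula for $D_wf(0)$,
and $D^2_{zz}f=D^2_{zz}L$. Finally, $\mathcal T$ corresponds to the $z$-space,
and by \eqref{eq:t1} the Hessian of $L$ at $\bar x$ transforms as a bilinear
form.
\end{proof}

For small $r>0$, we regard $B_r=\{y\in\CC\mid |y|\le r\}$ as a compact
neighborhood of $\bar x$ in $M$.

\section{Morse theory}

For real numbers $a<b$, put
\[
M^a=\{x\in M\mid f(x)\le a\},\qquad M_a^b=\{x\in M\mid a\le f(x)\le b\}.
\]
By a \emph{descent} we mean a homotopy $H_\tau:M\to M$, $\tau\in[0,1]$, with
$H_0=\mathrm{id}$ and $f\circ H_\tau\le f$ for all $\tau$. A descent maps
every lower level set into itself. The composition $H'_\tau\circ H_\tau$ of
two descents is a descent, and so is the $N$-fold iterate $H_\tau^N$.

We begin away from the T-stationary points.

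\begin{lemma}[Uniform descent]\label{lem:uniform}
Let $K\subset M$ be a compact set whose points satisfy LICQ and are not
T-stationary. Then there are a descent $P$ and $\delta>0$ with
\[
f(P_\tau(x))\le f(x)-\delta\tau\quad\mbox{for all }x\in K,\ \tau\in[0,1].
\]
Given $\bar x\in M\setminus K$, we can arrange that $P$ fixes a neighborhood
of $\bar x$ pointwise.
\end{lemma}

\begin{proof}
Take the coordinates of Lemma~\ref{lem:chart} at a point of $K$. One of
\eqref{eq:t1}--\eqref{eq:t3} fails there, and we define maps
$\eta_s:\CC\to\CC$, $s\ge0$, accordingly.

Case (a): $D_zf(0)\ne0$, or some $\mu_j$ is negative. Then there is a unit
vector $d$ with $Df(0)d<0$ which lies in the $z$-space or points into a factor
$\HH$. Put $\eta_s(y)=y+sd$.

Case (b): $\varrho_{1,m}\ne0$ and $\varrho_{2,m}>0$ for some $m\in a_{00}$.
Let $\eta_s$ change only the corresponding pair $(u,v)\in\TT$, by
\[
(u,v)\mapsto\bigl(u-\operatorname{sign}(\varrho_{1,m})\max\{s-v,0\},\
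\max\{v-s,0\}\bigr).
\]
The pair moves down the $v$-axis as long as $v>0$, and then along the
$u$-axis. In particular, it stays in $\TT$.

In both cases $\eta_s(y)$ is continuous in $(s,y)$, and $s\mapsto\eta_s(y)$ is
a polygonal path of unit speed starting at $y$. Its velocities are among at
most two fixed vectors $d$, each with $Df(0)d<0$. Choose $r,\gamma>0$ so small
that $Df(y)d\le-\gamma$ on $B_r$ for these $d$, and that $\bar x\notin B_r$ if
$\bar x$ is given. Put
\[
H_\tau(y)=\eta_{\tau(r-|y|)}(y),\qquad \psi(y)=\gamma\,(r-|y|)
\qquad\mbox{for }y\in B_r,
\]
and extend $H_\tau$ by the identity and $\psi$ by zero to $M$. Both extensions
are continuous. The path from $y$ to $H_\tau(y)$ has length at most $r-|y|$,
so it stays in $B_r$. Thus $H$ is a descent which fixes the zeros of $\psi$
and satisfies $f\circ H_\tau\le f-\tau\psi$.

By compactness, there are finitely many such pairs $(H_i,\psi_i)$,
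$i=1,\dots,l$, for which the sets $\{\psi_i>0\}$ cover $K$. Put
$P_\tau=H_{l,\tau}\circ\dots\circ H_{1,\tau}$. With $x_0=x$ and
$x_i=H_{i,\tau}(x_{i-1})$, we have
\[
f(P_\tau(x))\le f(x)-\tau\sum_{i=1}^l\psi_i(x_{i-1}).
\]
The sum is continuous in $(\tau,x)$. It is positive on $[0,1]\times K$,
because $x_{i-1}=x$ for the first $i$ with $\psi_i(x)>0$. Hence it has a lower
bound $\delta>0$ there. Finally, $P$ moves only points of finitely many
compact sets, none of which contains $\bar x$.
\end{proof}

The deformation theorem follows by iteration.

\begin{theorem}[Deformation for MPOC]\label{thm:def}
Suppose that $M_a^b$ is compact, that all its points satisfy LICQ, and that
none of them is T-stationary. Then $M^a$ is a strong deformation retract of
$M^b$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:uniform} to $K=M_a^b$, and put
\[
G_\tau(x)=P_{\tau\theta(x)}(x),\qquad
\theta(x)=\min\bigl\{1,\ \max\{f(x)-a,0\}/\delta\bigr\}.
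\]
The descent $G$ fixes $M^a$ pointwise, and $f(G_1(x))\le\max\{f(x)-\delta,a\}$
for $x\in M^b$. If $N\delta\ge b-a$, then $G_\tau^N$ is a strong deformation
retraction of $M^b$ onto $M^a$.
\end{proof}

The next lemma contains all that we need about nondegenerate T-stationary
points.

\begin{lemma}[Descent onto a cell]\label{lem:cell}
Let $\bar x$ be a nondegenerate T-stationary point with T-index $t$. There are
a set $\Delta\subset M$, an open neighborhood $U$ of $\bar x$ in $M$, and a
descent $R$ such that:
\begin{itemize}
\item[(i)] $\Delta$ is homeomorphic to a closed ball in $\R^t$, in such a way
that $\bar x$ is the center and $f$ decreases strictly along each radius;
\item[(ii)] $R_\tau(\Delta)\subset\Delta$ for all $\tau$, and
$R_1(U)\subset\Delta$;
\item[(iii)] $f(R_1(x))<f(x)$ whenever $R_1(x)\ne x$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the coordinates of Lemma~\ref{lem:chart}. By ND4, after a linear change
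of $z$ we may write
\[
f(y)=f(\bar x)+q(y)+\varphi(y),\qquad
q(y)=\sum_i\kappa_iw_i+\sum_{j=1}^p\pm z_j^2,
\]
with exactly $QI$ negative squares and a $C^2$-function $\varphi$ satisfying
$D\varphi(0)=0$ and $D^2_{zz}\varphi(0)=0$. The coefficients
$\kappa=(\mu,\varrho)$ are all nonzero by ND2 and ND3.

Each coordinate of $y$ contributes one term to $q(y)$. Let $y^-$ be obtained
from $y$ by keeping the coordinates whose term is negative and setting the
others to zero. Put $y^+=y-y^-$. Both vectors depend continuously on $y$,
since a term vanishes only where its coordinate does. Define
\[
S_\tau(y)=(1+\tau)\,y^-+(1-\tau)\,y^+,\qquad\tau\in[0,1].
\]
This multiplies each coordinate by a number in $[0,2]$. Hence $S_\tau$ maps
$\CC$ into itself, and $|S_\tau(y)|\le2|y|$. We claim that, for some $r>0$
with $B_{2r}$ inside the chart,
\begin{equation}\label{eq:key}
f(S_\tau(y))<f(y)\quad\mbox{for all }y\in B_r\setminus\{0\},\ \tau\in(0,1].
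\end{equation}

Indeed, since $(1+\tau)^2\ge1+\tau$ and $(1-\tau)^2\le1-\tau$, every term of
$q$ drops by at least $\tau$ times its absolute value:
\begin{equation}\label{eq:gain}
q(S_\tau(y))-q(y)\le-\tau\Bigl(\sum_i|\kappa_iw_i|+|z|^2\Bigr).
\end{equation}
For the remainder, $D\varphi(0)=0$ and $D^2_{zz}\varphi(0)=0$ give
\[
D_w\varphi(y)=o(1),\qquad D_z\varphi(y)=O(|w|)+o(|z|)\qquad\mbox{as }y\to0.
\]
Along the segment $s\mapsto S_s(y)$, the norms of the $w$- and $z$-components
at most double, and these components move with speeds $|w|$ and $|z|$.
Therefore, uniformly in $\tau$,
\[
|\varphi(S_\tau(y))-\varphi(y)|
\le\tau\Bigl(o(1)\,|w|+\bigl(O(|w|)+o(|z|)\bigr)|z|\Bigr)
=\tau\cdot o\bigl(|w|+|z|^2\bigr).
\]
As no $\kappa_i$ vanishes, this and \eqref{eq:gain} prove \eqref{eq:key}.

Put $\Delta=\{y\in B_r\mid y^+=0\}$. The cone $\{y\in\CC\mid y^+=0\}$ is a
product. By ND2, each factor $\HH$ of $\CC$ contributes only the origin. By
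ND3, each factor $\TT$ contributes two rays, namely $\{0\}\times\HH$ and one
half of the $u$-axis. The factor $\R^p$ contributes $\R^{QI}$. Straighten each
pair of rays into a line by $(u,v)\mapsto v-|u|$. This maps the cone
homeomorphically onto $\R^{BI+QI}=\R^t$, preserving norms and rays, so
$\Delta$ becomes a closed ball. On $\Delta\setminus\{0\}$, inequality
\eqref{eq:key} reads $f((1+\tau)y)<f(y)$. Together with the continuity of $f$
at $0$, this proves (i).

Finally, choose a continuous $\chi:M\to[0,1]$ which vanishes outside $B_{r/2}$
and equals one on an open neighborhood $U$ of $\bar x$. Put
$R_\tau(y)=S_{\tau\chi(y)}(y)$ on $B_{r/2}$, and extend by the identity. By
\eqref{eq:key}, $R$ is a descent satisfying (iii). Property (ii) holds because
$R_\tau$ multiplies the points of $\Delta\cap B_{r/2}$ by numbers in $[1,2]$,
and $R_1(y)=2y^-$ on $U$.
\end{proof}

We now combine the two descents.

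\begin{theorem}[Cell-attachment for MPOC]\label{thm:cell}
Suppose that $M_a^b$ is compact and that all its points satisfy LICQ. Let
$\bar x$ be the only T-stationary point in $M_a^b$. If $\bar x$ is
nondegenerate with T-index $t$ and $a<f(\bar x)<b$, then $M^b$ has the
homotopy type of $M^a$ with a $t$-cell attached.
\end{theorem}

\begin{proof}
Put $c=f(\bar x)$, and take $\Delta$, $U$, $R$ from Lemma~\ref{lem:cell}.
Lemma~\ref{lem:uniform}, applied to $K=M_a^b\setminus U$, gives a descent $P$
which fixes a neighborhood $W$ of $\bar x$ pointwise.

\emph{Step 1: the cell.} The set $\Delta$ is compact, and $f<c$ on
$\Delta\setminus\{\bar x\}$. So we can choose $a'\in(a,c)$ such that
\[
E=\{x\in\Delta\mid f(x)\ge a'\}
\]
lies in $W$ and misses the boundary sphere of $\Delta$. View $\Delta$ as a
ball around $0\in\R^t$. By Lemma~\ref{lem:cell}(i), the map
$\xi\mapsto(c-f(\xi))\,\xi/|\xi|$, with $0\mapsto0$, is a continuous bijection
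from the compact set $E$ onto the closed ball of radius $c-a'$. It is thus a
homeomorphism, and it takes $E\cap M^{a'}$ onto the boundary sphere. (For
$t=0$, balls are points and spheres are empty.) As $E$ and $M^{a'}$ are
closed,
\[
X=M^{a'}\cup E=M^{a'}\cup\Delta\subset M^b
\]
is $M^{a'}$ with a $t$-cell attached.

\emph{Step 2: pushing $M^b$ into $X$.} Both descents map $X$ into itself,
since $R$ preserves $\Delta$ and $P$ fixes $E$. Hence so does the descent
$G_\tau=P_\tau\circ R_\tau$. Moreover, $G_1(U)\subset X$ by
Lemma~\ref{lem:cell}(ii).

For $x\in K$ we have $f(G_1(x))<f(x)$. This follows from
Lemma~\ref{lem:cell}(iii) if $R_1(x)\ne x$, and from Lemma~\ref{lem:uniform}
otherwise. By compactness, the decrease on $K$ is at least some $\delta'>0$.
Since $M^b\subset X\cup U\cup K$, every $x\in M^b$ satisfies
\[
G_1(x)\in X\qquad\mbox{or}\qquad f(G_1(x))\le f(x)-\delta'.
\]
As $X$ is invariant and contains $M^a$, we get $G_1^N(M^b)\subset X$ once
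$N\delta'\ge b-a$. The homotopy $G_\tau^N$ starts at the identity and
preserves both $M^b$ and $X$. Thus $G_1^N:M^b\to X$ is a homotopy inverse of
the inclusion.

\emph{Step 3: from $a'$ to $a$.} Theorem~\ref{thm:def} provides a homotopy
equivalence $M^{a'}\to M^a$. We apply to it the following general fact
\citep[Lemma~3.7]{milnor}: if $\phi:Y\to Z$ is a homotopy equivalence and a
cell $e^t$ is attached to $Y$ by a map $\alpha$, then $\phi$ extends to a
homotopy equivalence $Y\cup_\alpha e^t\to Z\cup_{\phi\circ\alpha}e^t$.
Consequently $X$, and with it $M^b$, has the homotopy type of $M^a$ with a
$t$-cell attached.
\end{proof}

Two examples justify the comments made in the introduction.

\begin{example}[No homeomorphism]\label{ex:homeo}
Let $f(x)=x_1+x_2$ and $M=\TT$, given by $F_{1,1}=x_1$ and $F_{2,1}=x_2$. LICQ
holds everywhere, and $M_{-1}^1$ is compact. No point is T-stationary:
\eqref{eq:t1} fails away from the origin, and at the origin
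$\varrho_{1,1}=\varrho_{2,1}=1$ violates \eqref{eq:t3}. The set $M^{-1}$ is a
half-line, whereas removing the origin from $M^1$ leaves three components. So
the two sets in Theorem~\ref{thm:def} need not be homeomorphic.
\end{example}

\begin{example}[Necessity of LICQ]\label{ex:licq}
Let $n=k=1$, $f(x)=x$, $F_{1,1}(x)=x(x-1)^2$, and $F_{2,1}(x)=1$, so that
$M=\{0,1\}$. The point $0$ is T-stationary and nondegenerate, with T-index
zero. At the point $1$, both LICQ and \eqref{eq:t1} fail. Here $M^{-1}$ is
empty and $M^2$ has two points, so attaching one cell does not suffice.
\end{example}

\section{Scholtes-type regularization}

For $\varepsilon>0$, let $\mbox{MPOC}_\varepsilon$ arise from MPOC by relaxing
each equation $F_{1,m}F_{2,m}=0$ to
$-\varepsilon\le F_{1,m}F_{2,m}\le\varepsilon$. The convergence result of
\citet[Theorem~4]{ls} also has a short proof. We absorb the small terms into
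the constraint gradients, as \citet{scholtes} did for complementarity
constraints. No separate boundedness argument for the multipliers is then
needed.

\begin{theorem}[Convergence for Scholtes-type regularization]
Let $x^\ell$ be Karush-Kuhn-Tucker points of $\mbox{MPOC}_{\varepsilon_\ell}$,
where $\varepsilon_\ell\to0$ and $x^\ell\to\bar x$. If $\bar x\in M$ satisfies
LICQ, then it is T-stationary.
\end{theorem}

\begin{proof}
Let $\ell$ be large. We take the index sets at $\bar x$, evaluate all
functions at $x^\ell$, and omit the index $\ell$ from the multipliers. The
Karush-Kuhn-Tucker conditions give
\begin{equation}\label{eq:kkt}
Df=\sum_{i\in I}\lambda_iDh_i+\sum_{j\in J_0}\mu_jDg_j
+\sum_{m=1}^k\left(\alpha_mDF_{1,m}+\beta_mDF_{2,m}\right)
\end{equation}
with $\mu_j\ge0$, $\alpha_m=\nu_mF_{2,m}$, and $\beta_m=\omega_m+\nu_mF_{1,m}$.
Here $\omega_m$ is the multiplier of $F_{2,m}\ge0$, and $\nu_m$ is the
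multiplier of the lower bound on $F_{1,m}F_{2,m}$ minus that of the upper
bound. Complementary slackness yields $\omega_mF_{2,m}=0$ and
$\nu_mF_{1,m}F_{2,m}\le0$. Hence
\begin{equation}\label{eq:sign}
\alpha_mF_{1,m}=\beta_mF_{2,m}\le0.
\end{equation}
For $m\in a_{01}$ and $m\in a_{10}$, respectively, the $m$-th summand in
\eqref{eq:kkt} therefore equals
\[
\alpha_m\Bigl(DF_{1,m}+\frac{F_{1,m}}{F_{2,m}}DF_{2,m}\Bigr)
\qquad\mbox{and}\qquad
\beta_m\Bigl(DF_{2,m}+\frac{F_{2,m}}{F_{1,m}}DF_{1,m}\Bigr),
\]
where the quotients tend to zero. So \eqref{eq:kkt} takes the form
$Df(x^\ell)=\pi_\ell A_\ell$, where $\pi_\ell$ is the row of coefficients and
$A_\ell$ tends to the Jacobian of the active constraints at $\bar x$. By LICQ,
$\pi_\ell=Df(x^\ell)A_\ell^T(A_\ell A_\ell^T)^{-1}$ converges. Its limit
satisfies \eqref{eq:t1} and \eqref{eq:t2}, with
$(\varrho_{1,m},\varrho_{2,m})=\lim(\alpha_m,\beta_m)$ for $m\in a_{00}$. If
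$\varrho_{1,m}\ne0$, then eventually $\alpha_m\ne0$, and so
$F_{2,m}(x^\ell)>0$. Now \eqref{eq:sign} gives $\beta_m\le0$. Thus
$\varrho_{2,m}\le0$, which proves \eqref{eq:t3}.
\end{proof}

\end{document}
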